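# Mixing Time and Cutoff of the Diaconis–Holmes–Neal Sampler for an Arbitrary Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to universal constants, the total variation mixing time of the non-reversible sampler of Diaconis, Holmes and Neal, for every distribution on a path and every flip rate $\theta\le 1/2$. The answer is an explicit sum. We also locate the cutoff and give a necessary and sufficient condition for it to occur. The main tool, valid on any finite state space, converts stopping times into mixing bounds for chains with random flips. A separate argument proves the conjecture of the same authors that their fiber algorithm samples polynomial distributions on a grid of side $n$ in order $n$ steps.

Keywords: Non-reversible Markov chain, lifting, hitting time, cutoff.

## 1 Introduction

A Markov chain sampler can often be accelerated by giving it a direction of motion that it seldom changes. The basic result is due to Diaconis, Holmes and Neal [6]. For the uniform distribution on an $n$-point path, their directed walk with flip rate $1/n$ converges in total variation in order $n$ steps, against order $n^2$ for the Metropolis algorithm. They defined the walk for every distribution on the path, but their proofs use uniformity.

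Later work has enlarged the class of distributions one shape at a time. Hildebrand obtained order $n$ for log-concave distributions [10] and order $n^2$ for V-shaped ones [11]. Hildebrand and Lange [12] recently treated unimodal distributions at flip rate $1/n$, with a constant that may depend on the distribution. Other measures of convergence have also been studied: stopping rules for general lifted chains [4], mean passage times on lifted paths [16], and $L^2$ relaxation times [8]. These do not by themselves give the order of the total variation mixing time.

In this paper we remove all assumptions on the shape of the distribution and allow any flip rate up to $1/2$. Theorem 1 gives the mixing time up to universal constants, and Theorem 3 says exactly when there is a cutoff. Both rest on Theorem 2, which extends to chains with random flips a principle known for reversible chains [1, 14, 15]: a chain that can be stopped near stationarity is near stationarity soon afterwards without being stopped. We then turn to other state spaces and prove the conjecture of [6, Section 5.3] on polynomial distributions. Finally, we work out examples, show that the flip rate $1/n$ is optimal up to a universal factor for every distribution on the path, and describe what remains open.

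## 2 Flip chains and the directed walk

Let $\tilde\pi$ be a positive probability on a finite set $\Omega$. Let $S$ be a transition matrix that is reversible with respect to $\tilde\pi$. Let $R$ be an involution of $\Omega$ that preserves $\tilde\pi$, identified with its permutation matrix. For $0<\theta\le1/2$, put

$$A=SR,\qquad K=A\big((1-\theta)I+\theta R\big).\tag{2.1}$$

We call $K$ a *flip chain*. Each transition is a move by $A$, followed with probability $\theta$ by the *flip* $R$. The adjoint of $A$ in $L^2(\tilde\pi)$ is $A^*=RS=RAR$, a property known as skew detailed balance [18].

The *directed walk* of [6, Section 5.1] is the following case. Let $\pi$ be a positive probability on $\{1,\dots,n\}$, with $n\ge2$ and $\pi(0)=\pi(n+1)=0$. States are pairs $(z,x)$ of a direction $z=\pm1$ and a site $x$. We take $\tilde\pi(z,x)=\pi(x)/2$ and $R(z,x)=(-z,x)$, and $S$ is the Metropolis step that proposes $(-z,x+z)$. A transition from $(z,x)$ is thus:

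1. Go to $(z,x+z)$ with probability $\min\{1,\pi(x+z)/\pi(x)\}$, and otherwise to $(-z,x)$.
2. Reverse the direction with probability $\theta$.

This chain is irreducible and aperiodic. When $\theta=1/2$, the site follows the ordinary Metropolis algorithm after the first step.

Write $X_t$ for the state at time $t$, and $K_a^t$ for its law when $X_0=a$. Set

$$v(t)=\max_a\|K_a^t-\tilde\pi\|_{TV},\qquad t_{\rm mix}(\varepsilon)=\min\{t:v(t)\le\varepsilon\},\qquad t_{\rm mix}=t_{\rm mix}(1/4).$$

We use two standard facts [13, Chapter 4]. The distance $\|K_a^t-\tilde\pi\|_{TV}$ is non-increasing in $t$. The quantity $\max_{a,a'}\|K_a^t-K_{a'}^t\|_{TV}$ is submultiplicative and lies between $v(t)$ and $2v(t)$. In particular $v(j\,t_{\rm mix})\le2^{-j}$. The letter $C$ denotes a universal constant whose value may change from line to line.

## 3 Total variation convergence for an arbitrary distribution

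Let $F(x)=\pi(1)+\dots+\pi(x)$, and fix a median $m$, so that $F(m-1)\le1/2\le F(m)$. Put $\kappa=\theta/(1-\theta)$. For $1\le x<n$, define

$$\Delta(x)=\frac1{\pi(x+1)}-\frac1{\pi(x)},\qquad h(x)=1-\kappa+2F(x)\left(\frac{\kappa}{\pi(x)}+\Delta(x)^+\right),\tag{3.1}$$

where $u^+=\max(u,0)$. Let

$$H_-=\sum_{x<m}h(x),\qquad B_-=\max_{x<m}\frac1{F(x)}\sum_{y\le x}F(y)h(y),$$

both being zero if $m=1$. Define $H_+$ and $B_+$ in the same way after reflecting the path and its median by $x\mapsto n+1-x$. Finally, put

$$H=\max(H_-,H_+),\qquad B=\max(B_-,B_+).$$

Since $h(x)\ge1+2F(x)\Delta(x)^+$, we have $1\le B\le H$ and $H\ge(n-1)/2$.

**Theorem 1** *There is a universal constant $C$ such that, for every $n\ge2$, every positive $\pi$, and every $\theta\in(0,1/2]$, the directed walk satisfies*

$$t_{\rm mix}\le C\left(H+\frac1\theta\right).$$

*Conversely,*

$$t_{\rm mix}\ge\frac18\left(H+\frac1\theta\right).$$

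**Proof of the converse:** The function $f(z,x)=z(-1)^x$ has mean zero, and $Af=Rf=-f$. Hence $Kf=-(1-2\theta)f$, and

$$v(t)\ge\tfrac12(1-2\theta)^t.\tag{3.2}$$

This gives $t_{\rm mix}\ge1/(4\theta)$.

By reflection, suppose that $H=H_-$. The sites $m,\dots,n$ have mass at least $1/2$, so each block of $t_{\rm mix}$ steps ends among them with conditional probability at least $1/4$. The mean time to reach them is therefore at most $4t_{\rm mix}$ from any start. By Lemma 3 below, it equals $H$ for a suitable initial law at site 1. Thus $t_{\rm mix}\ge H/4$. ◇

For the upper bound, we first prove a general inequality for flip chains and then construct a stopping time to which it applies.

### 3.1 From stopping times to fixed times

**Theorem 2** *Start a flip chain at $a$, and let $T$ be a randomized stopping time with even values. For even integers $r,\ell\ge0$, put*

$$\varepsilon=\sum_y\Big(\tilde\pi(y)-P_a\{X_T=y,\ r\le T\le r+\ell\}\Big)^+.$$

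*Then, for all $t\ge1$,*

$$\|K_a^{r+\ell+t}-\tilde\pi\|_{TV}^2\le\varepsilon+400\,\frac{\ell+1/\theta}{t}.$$

Note that $\varepsilon$ is at most $P_a\{T\notin[r,r+\ell]\}$ plus the total variation distance between the law of $X_T$ and $\tilde\pi$.

Norms and inner products of functions are those of $L^2(\tilde\pi)$. For a non-negative measure $\nu$, let $|\nu|$ be its mass and let $\|\nu\|_2=\|\nu/\tilde\pi\|$.

In Aldous's argument [1], reversibility is used to bound the norm at a fixed time by the norm of a time average. The first lemma is a substitute for that step. It uses self-adjointness with respect to an indefinite form, a structure also exploited in [2].

**Lemma 1** *For every measure $\nu$ and every $N\ge1$,*

$$\|\nu K^{2N}\|_2^2\le\Big\|\frac1N\sum_{s=0}^{N-1}\nu K^{2s}\Big\|_2^2+\frac{\|\nu\|_2^2}{2\theta N}.$$

**Proof:** Write $K=SQ$, with $Q=(1-\theta)R+\theta I$. Both $S$ and $Q$ are self-adjoint contractions. The symmetric form $[g,g']=\langle g,Qg'\rangle$ satisfies $[Kg,g']=[g,Kg']$. Also,

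$$\|g\|^2-[g,g]=(1-\theta)\big(\|g\|^2-\langle g,Rg\rangle\big)=\frac{\|g\|^2-\|Qg\|^2}{2\theta}.$$

Put $g_j=K^jg$ and $E_j=\|g_j\|^2$. The sequence $E_j$ is non-increasing, and $E_{j+1}\le\|Qg_j\|^2$. Hence

$$E_j\le[g_j,g_j]+\frac{E_j-E_{j+1}}{2\theta}.\tag{3.3}$$

Let $\bar g=N^{-1}\sum_{s<N}g_{2s}$. Average (3.3) over $j=s+s'$ with $0\le s,s'<N$. We have $[g_{s+s'},g_{s+s'}]=[g_{2s},g_{2s'}]$, and each value of $j$ occurs at most $N$ times. Therefore

$$E_{2N-1}\le[\bar g,\bar g]+\frac{E_0}{2\theta N}\le\|\bar g\|^2+\frac{E_0}{2\theta N}.$$

Now take $g=Sf$, where $f=\nu/\tilde\pi$. The density of $\nu K^j$ is $(QS)^jf$. The lemma follows because $(QS)^{2N}f=Qg_{2N-1}$ and $g_{2s}=S(QS)^{2s}f$. ◇

Applied to a point mass, the last term in Lemma 1 is too large. The next lemma shows that one flip at a random time supplies the necessary smoothing. Call a non-negative measure $\mu$ *$w$-spread* if

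$$\sum_{s=0}^{N-1}\mu K^{2s}\le(w+N)\tilde\pi\qquad\text{for all }N\ge1.$$

This property passes to $\mu K$ and to every smaller non-negative measure. Put

$$b=\lfloor1/(2\theta)\rfloor,\qquad p=b\theta(1-\theta)^{2b-1}.$$

Since $b\theta\ge1/4$ and $(1-\theta)^{1/\theta-1}\ge1/e$, we have $1/11\le p\le1/2$.

**Lemma 2** *If $\mu$ is $w$-spread, there is a measure $\nu$ with $0\le\nu\le\mu K^{2b}$ such that*

$$|\nu|=p|\mu|,\qquad\|\nu\|_2^2\le4\theta(w+b)\,p|\mu|.$$

**Proof:** We need Rota's maximal inequality [17]: for $\varphi\ge0$,

$$\Big\|\max_{1\le k\le b}A^kA^{*k}\varphi\Big\|\le2\|\varphi\|.\tag{3.4}$$

To recall its proof, let $Y_k$ be the stationary chain with matrix $A$. Then $A^{*k}\varphi(Y_k)=E[\varphi(Y_0)\mid Y_k,Y_{k+1},\dots]$ is a reverse martingale, and its conditional mean given $Y_0$ is $A^kA^{*k}\varphi(Y_0)$. The inequalities of Jensen and Doob give (3.4).

Among trajectories of length $2b$, keep those with exactly one flip, followed by $k$ further transitions for some $1\le k\le b$. Since $RA^k=A^{*k}R$, their contribution to $\mu K^{2b}$ is

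$$\nu=\sum_{k=1}^b\gamma_kA^kA^{*k}R,\qquad\text{where }\gamma_k=\theta(1-\theta)^{2b-1}\mu A^{2b-2k}.$$

Both $\nu$ and $\gamma=\sum_k\gamma_k$ have mass $p|\mu|$. As $(1-\theta)A\le K$ entrywise,

$$\gamma\le\theta\sum_{s<b}\mu K^{2s}\le\theta(w+b)\tilde\pi.$$

Thus $\|\gamma\|_2^2\le\theta(w+b)p|\mu|$. For $\varphi\ge0$, (3.4) gives

$$(\nu R)(\varphi)=\sum_k\gamma_k\big(A^kA^{*k}\varphi\big)\le\gamma\Big(\max_kA^kA^{*k}\varphi\Big)\le2\|\gamma\|_2\|\varphi\|.$$

Hence $\|\nu\|_2=\|\nu R\|_2\le2\|\gamma\|_2$. ◇

**Proof of Theorem 2:** Put $w=\ell/2$. By the definition of $\varepsilon$, there are measures $0\le\sigma_j\le P_a\{T=r+2j,\ X_T=\cdot\,\}$, for $0\le j\le w$, whose sum is at most $\tilde\pi$ and has mass $1-\varepsilon$. Let

$$\mu=\sum_{j=0}^w\sigma_jK^{2(w-j)}.$$

The Markov property gives $\mu\le K_a^{r+\ell}$. Moreover $\mu$ is $w$-spread, since for every $N$,

$$\sum_{s<N}\mu K^{2s}\le\Big(\sum_j\sigma_j\Big)\sum_{i<w+N}K^{2i}\le(w+N)\tilde\pi.$$

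The theorem is trivial if $t<4b$. Otherwise let $J=\lfloor t/(4b)\rfloor$ and $N=bJ$, so that $t/8\le N\le t/4$. Starting from $\mu_0=\mu$, let $\nu_j$ be the measure obtained from $\mu_j$ by Lemma 2, and put $\mu_{j+1}=\mu_jK^{2b}-\nu_j$. Each $\mu_j$ is $w$-spread, with mass $(1-p)^j(1-\varepsilon)$. The measure

$$\nu=\mu K^{2N}-\mu_J=\sum_{j<J}\nu_jK^{2b(J-1-j)}$$

is also $w$-spread. It satisfies

$$1-|\nu|\le\varepsilon+(1-p)^J\le\varepsilon+\frac{11b}{N}$$

and

$$\|\nu\|_2\le2\sqrt{\theta(w+b)p}\,\sum_{j\ge0}(1-p)^{j/2}\le4\sqrt{11\,\theta(w+b)}.$$

The time average of $\nu$ in Lemma 1 has mass $|\nu|$ and density at most $1+w/N$. So $\lambda=\nu K^{2N}$ satisfies

$$\|\lambda\|_2^2\le|\nu|+\frac wN+\frac{88(w+b)}N.$$

It follows that

$$\|\lambda/\tilde\pi-1\|^2=\|\lambda\|_2^2-2|\nu|+1\le\varepsilon+\frac{99(w+b)}N\le\varepsilon+400\,\frac{\ell+1/\theta}t.$$

Finally, $K_a^{r+\ell+4N}\ge\lambda$, so its distance from $\tilde\pi$ is at most $\sum_y(\tilde\pi(y)-\lambda(y))^+\le\|\lambda/\tilde\pi-1\|$. Since $4N\le t$, the theorem follows. ◇

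### 3.2 Passage times and parity

We return to the directed walk. Let $\tau_x$ be the first time at which the site is $x$, and let $D_x$ be the set of states with site at most $x$. Put

$$c_x=\min\{\pi(x),\pi(x+1)\},\qquad\alpha_x^\pm=(1-\theta)\delta_{(\pm,x)}+\theta\,\delta_{(\mp,x)}.$$

Let $\eta_x$ and $\zeta_x$ have the law of $\tau_{x+1}$ under the initial laws $\alpha_x^+$ and $\alpha_x^-$, respectively. On first reaching $x$ from the left, the walk has law $\alpha_x^+$, independently of the past. Its subsequent passage times from one site to the next are therefore independent, with the laws of $\eta_x,\eta_{x+1},\dots$. Finally, let

$$M_x=E_{\tilde\pi}[\tau_{x+1}\mid X_0\in D_x].$$

Mean passage times on lifted paths are computed by Green's matrices in [16]. We also need second moments, and derive both directly.

**Lemma 3** *For $1\le x<n$,*

$$E\zeta_x=\frac{2F(x)}{c_x}\le2M_x,\qquad E\eta_x=h(x),\qquad\operatorname{Var}\eta_x\le2M_xh(x),$$

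*and*

$$\frac12\sum_{y\le x}F(y)h(y)\le F(x)M_x\le2\sum_{y\le x}F(y)h(y).\tag{3.5}$$

*In particular, $M_x\le2B$ for $x<m$.*

**Proof:** The two-sided stationary walk enters $D_x$ with probability $c_x/2$ at each step, and its law on entry is $\alpha_x^-$. Decomposing according to the last entry gives

$$P_{\tilde\pi}\{X_0\in D_x,\ \tau_{x+1}=k\}=\frac{c_x}2P\{\zeta_x\ge k\},\qquad k\ge1.$$

Summing over $k$ gives $E\zeta_x=2F(x)/c_x$. Taking the first moment gives $E[\zeta_x(\zeta_x+1)]=2M_xE\zeta_x$, and Jensen's inequality then gives $E\zeta_x\le2M_x$.

Put $q=c_x/\pi(x)$. We have $\alpha_x^+=(1-\kappa)\delta_{(+,x)}+\kappa\alpha_x^-$, and a rejection at $(+,x)$ produces the law $\alpha_x^-$. So $\eta_x$ is a mixture of $1$, $1+\zeta_x$ and $\zeta_x$, with weights $(1-\kappa)q$, $(1-\kappa)(1-q)$ and $\kappa$. Using $1/c_x=1/\pi(x)+\Delta(x)^+$, we obtain

$$E\eta_x=1-\kappa+\big(1-(1-\kappa)q\big)E\zeta_x=h(x).$$

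Since $E\eta_x\ge1$,

$$\operatorname{Var}\eta_x\le E[\eta_x(\eta_x-1)]\le\big(1-(1-\kappa)q\big)E[\zeta_x(\zeta_x+1)]\le2M_xh(x).$$

A uniform direction at site $y$ has law $(\alpha_y^++\alpha_y^-)/2$. Summing over the starting site therefore gives

$$F(x)M_x=\sum_{y\le x}\left[\Big(F(y-1)+\frac{\pi(y)}2\Big)h(y)+\frac{\pi(y)F(y)}{c_y}\right].$$

As $\pi(y)/c_y=1+\pi(y)\Delta(y)^+\le h(y)$, this proves (3.5). ◇

For $m>1$, the lemma gives $F(m-1)/\pi(m)\le E\zeta_{m-1}/2\le2B$. Adding the reflected inequality, we get

$$1/\pi(m)\le1+4B\le5B.\tag{3.6}$$

Theorem 2 requires an even stopping time, so we must control the parity of return times. Let $o=(+,m)$.

**Lemma 4** *Starting from $o$, the first odd time at which the walk is at $o$ has mean at most $C(B+1/\theta)$. Starting from $(-,m)$, the time to reach $o$ has mean at most $CB$.*

**Proof:** Let $\omega_x\ge0$ be the time to reach $(+,x)$ from $\alpha_x^-$. Let $\xi_x\ge1$ be the time of the next visit to site $x$, starting from $(-,x)$. Define the odds

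$$\psi_x=\frac{P\{\omega_x\text{ even}\}}{P\{\omega_x\text{ odd}\}},\qquad\chi_x=\frac{P\{\xi_x\text{ even}\}}{P\{\xi_x\text{ odd}\}}.$$

Since $\xi_1=1$, we have $\chi_1=0$. We claim that

$$\psi_x=\chi_x+2\kappa,\qquad\frac1{\pi(x+1)\chi_{x+1}}=\frac1{\pi(x)\psi_x}+|\Delta(x)|.\tag{3.7}$$

Put $\phi=E(-1)^{\xi_x}$ and $\lambda=E(-1)^{\omega_x}$. At time $\xi_x$ the state has law $\alpha_x^+$, independently of $\xi_x$. Summing a geometric series gives $\lambda=\theta+(1-\theta)^2\phi/(1-\theta\phi)$. This rearranges to

$$\frac{1+\lambda}{1-\lambda}=\frac{1+\phi}{1-\phi}+2\kappa,$$

which is the first identity. For the second there are two cases.

If $q=\pi(x)/\pi(x+1)\le1$, then $\xi_{x+1}$ is $1$ with probability $1-q$, and is otherwise distributed as $2+\omega_x$. Hence $1+1/\chi_{x+1}=(1+1/\psi_x)/q$, as required.

If instead $q=\pi(x+1)/\pi(x)<1$, then $\xi_{x+1}-1$ is a sum of independent copies of $1+\omega_x$, whose number is geometric with success probability $q$. So $E(-1)^{\xi_{x+1}}=q\lambda/(1+(1-q)\lambda)$. This gives $1/\chi_{x+1}=1-q+q/\psi_x$, and (3.7) follows.

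By (3.7), $\pi(x+1)\chi_{x+1}\le\pi(x)\psi_x$. In the second case, convexity of the reciprocal also gives $\chi_{x+1}\le1-q+q\psi_x$. Therefore

$$\pi(x)\psi_x\le2\kappa F(x),\qquad\frac{\chi_{x+1}}{\pi(x+1)}\le\frac{\psi_x}{\pi(x)}+\Delta(x)^+.\tag{3.8}$$

We now bound $\psi_m$ on both sides, using $\sum_{x<m}F(x)h(x)\le B$ and $F(x)^2-F(x-1)^2\le2F(x)\pi(x)$.

First let $V_x=F(x)^2\psi_x/\pi(x)$. Then $V_1=2\kappa\pi(1)$, and (3.7) and (3.8) give

$$V_x\le V_{x-1}+F(x-1)^2\Delta(x-1)^++6\kappa\frac{F(x)^2}{\pi(x)}.$$

Summing and using (3.1) and (3.6), we get $V_m\le3B+6/\pi(m)\le CB$.

Next let $U_x=F(x)^2/(\pi(x)\psi_x)$. Then $U_1=\pi(1)/(2\kappa)$. By Cauchy–Schwarz and (3.7),

$$U_x\le\frac{F(x-1)^2}{\pi(x)\chi_x}+\frac{\pi(x)}{2\kappa}=U_{x-1}+F(x-1)^2|\Delta(x-1)|+\frac{\pi(x)}{2\kappa}.$$

Summation by parts gives $-\sum_{x<m}F(x)^2\Delta(x)\le2\sum_{x<m}F(x)$. Since $|\Delta|=2\Delta^+-\Delta$,

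$$U_m\le\frac1{2\kappa}+2\sum_{x<m}F(x)\big(1+F(x)\Delta(x)^+\big)\le\frac1{2\theta}+2B.$$

As $F(m)\ge1/2$, these two estimates and (3.6) show that

$$\frac{1+\psi_m+1/\psi_m}{\pi(m)}\le C(B+1/\theta).\tag{3.9}$$

Starting from $o$, the walk has law $\alpha_m^-$ at its next visit to site $m$, independently of the time of that visit. The return time to $o$ is thus the sum of $\omega_m$ and an independent variable. It is therefore odd with probability at least $(1+\psi_m+1/\psi_m)^{-1}$, and its mean is $1/\tilde\pi(o)=2/\pi(m)$. Wald's identity, applied at the first excursion of odd length, and (3.9) prove the first assertion.

The mean time from $(-,m)$ to $o$ is $E\omega_m/(1-\theta)\le4/\pi(m)$, which proves the second. ◇

### 3.3 Proof of the upper bound

Put $G=\sqrt{BH}+1/\theta$. We prove the stronger estimate

$$t_{\rm mix}(\varepsilon)\le H+C\varepsilon^{-4}G,\qquad0<\varepsilon<1.\tag{3.10}$$

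Since $B\le H$, this will complete the proof of Theorem 1.

Let $\sigma$ be the first even time at which the walk is at $o$. By Lemma 4, $E(\sigma-\tau_m)\le CG$ for every initial law. Lemma 3 and its reflection give $E_{\tilde\pi}\tau_m\le2B$. Hence

$$E_{\tilde\pi}\sigma\le CG.\tag{3.11}$$

Now start from a state $a$ with site $x<m$. The walk must visit $(+,x)$ before reaching $x+1$, so

$$E_a\tau_{x+1}\le E_{(-,x)}\tau_{x+1}\le2E\zeta_x\le8B.$$

By Lemma 3, $\tau_m-\tau_{x+1}$ has mean $u\le H$ and variance at most $4BH$. Starting sites above $m$ are handled by reflection, and at site $m$ we take $u=0$. Thus for every $a$ there is a number $u\in[0,H]$ with

$$E_a|\sigma-u|\le CG.\tag{3.12}$$

Let $Z$ be uniform on $\{0,\dots,N-1\}$ and independent of the walk, and put $T=\sigma+2Z$. The law of $X_T$ does not depend on the initial law, so we may estimate it from the stationary start. In that case $X_{2Z}$ has law $\tilde\pi$. Given the trajectory, the laws of the times $T$ and $2Z$ are within $\sigma/(2N)$ in total variation. By (3.11), the law of $X_T$ is within $CG/N$ of $\tilde\pi$.

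By (3.12), the walk started at $a$ has $T\in[u-N,u+3N]$ except with probability $CG/N$. Let $r$ and $r+\ell$ be the least and greatest non-negative even integers in this interval. Theorem 2 gives

$$v\big(\lceil H\rceil+3N+t\big)^2\le\frac{CG}N+400\,\frac{4N+1/\theta}t.$$

Choosing $N=\lceil2CG/\varepsilon^2\rceil$ and $t=\lceil800(4N+1/\theta)/\varepsilon^2\rceil$ proves (3.10). ◇

## 4 Cutoff for the directed walk

A sequence of chains has a *cutoff* if $t_{\rm mix}(\varepsilon)/t_{\rm mix}\to1$ for each $\varepsilon\in(0,1)$.

**Theorem 3** *For every directed walk and every $\varepsilon\in(0,1)$,*

$$H-\frac{9\sqrt{BH}}{1-\varepsilon}\ \le\ t_{\rm mix}(\varepsilon)\ \le\ H+\frac C{\varepsilon^4}\left(\sqrt{BH}+\frac1\theta\right).$$

*A sequence of directed walks with $n\to\infty$, with arbitrary distributions and arbitrary flip rates in $(0,1/2]$, has a cutoff if and only if*

$$B+1/\theta=o(H).\tag{4.1}$$

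*In that case $t_{\rm mix}(\varepsilon)\sim H$ for every $\varepsilon\in(0,1)$.*

**Proof:** The upper bound is (3.10). For the lower bound, suppose that $H=H_-$ and put $\delta=(1-\varepsilon)/3$. Let $x\le m$ be the first site with $F(x)\ge\delta$. Then

$$\sum_{x\le y<m}h(y)\le\frac1\delta\sum_{y<m}F(y)h(y)\le\frac B\delta.$$

Starting from $\alpha_1^+$, the time $\tau_x$ therefore has mean at least $H-B/\delta$, and its variance is at most $4BH$. If $0\le t\le H-3\sqrt{BH}/\delta$, Chebyshev's inequality gives $P\{\tau_x\le t\}\le\delta$. The sites below $x$ have mass less than $\delta$, so $v(t)\ge1-2\delta>\varepsilon$. This proves the lower bound. Together, the two bounds show that (4.1) implies a cutoff at $H$.

Conversely, suppose there is a cutoff, and write $L=t_{\rm mix}$. Then $L\to\infty$ by Theorem 1, and $v(2L)\to0$. By (3.2), $\theta L\to\infty$.

Let $\Pi$ be the matrix with all rows equal to $\tilde\pi$, and let $\rho(t)$ be the norm of $K^t-\Pi$ on $L^2(\tilde\pi)$. This is non-increasing in $t$. The norms of $K^t-\Pi$ on $L^1$ and $L^\infty$ are at most $2$ and $2v(t)$, so $\rho(t)\le2\sqrt{v(t)}$ by interpolation. Thus $\rho(2L)\to0$.

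Apply (3.3) to a function $g$ of mean zero and norm one. Here $[g_j,g_j]=[g,g_{2j}]\le\rho(2j)$. Averaging over $s\le j<s+k$ gives

$$\rho(s+k)^2\le\rho(2s)+\frac1{2\theta k}.$$

For fixed $\beta>0$, take $s=\lceil\beta L/2\rceil$ and $k=\lfloor\beta L/5\rfloor$. We find that $\rho(\lceil\beta L\rceil)\to0$ implies $\rho(\lceil3\beta L/4\rceil)\to0$. By iteration, $\rho(\lceil\beta L\rceil)\to0$ for every fixed $\beta>0$.

Put $t=\lceil\beta L\rceil$, so that eventually $\rho(t)\le1/4$. For $x<m$ we have $\tilde\pi(D_x)\le1/2$, so the restriction of $K^t$ to $D_x\times D_x$ has norm at most $3/4$. Hence

$$P_{\tilde\pi}\{\tau_{x+1}>jt\mid X_0\in D_x\}\le(3/4)^j,$$

and $M_x\le4t$. By (3.5) and its reflection, $B\le8t$. Since $\beta$ was arbitrary, $B=o(L)$. We have also shown that $1/\theta=o(L)$, so Theorem 1 gives $L=O(H)$. This proves (4.1). ◇

## 5 Generalizations and related results

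### 5.1 General finite state spaces: hitting large sets

For a chain with stationary distribution $\tilde\pi$, let $t_{\rm hit}$ be the largest mean of the first even time spent in a set $D$. The maximum is over all starting states and all $D$ with $\tilde\pi(D)\ge1/32$.

**Proposition 1** *Every irreducible aperiodic flip chain satisfies*

$$\frac{t_{\rm hit}}{384}\le t_{\rm mix}\le C\left(t_{\rm hit}+\frac1\theta\right).$$

**Proof:** Each block of $6t_{\rm mix}$ steps ends in $D$ with conditional probability at least $1/64$. This gives the lower bound.

For the upper bound we use the filling rule, as in [1, 14]. Let $\ell$ be the least even integer greater than $32t_{\rm hit}$. At times $0,2,\dots,\ell$, stop at the current state $y$ with the largest probability that keeps the total mass stopped at $y$ at most $\tilde\pi(y)$. Put $T=\ell+2$ if this rule never stops.

With $r=0$, the quantity $\varepsilon$ of Theorem 2 equals $P\{T>\ell\}$. The set $D$ of states left unfilled has $\tilde\pi(D)\ge\varepsilon$, and any visit to $D$ at an even time up to $\ell$ stops the chain. If $\varepsilon\ge1/32$, Markov's inequality would give $\varepsilon\le t_{\rm hit}/\ell<1/32$. Hence $\varepsilon<1/32$. Now apply Theorem 2 with $t=\lceil12800(\ell+1/\theta)\rceil$. ◇

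The term $1/\theta$ is needed. On $\mathbb Z_n$ with $n$ odd, take $A$ to be the rotation by one and $R(x)=-x$. For $\theta\le1/n$ we have $t_{\rm hit}=O(n)$, but the motion is deterministic until the first flip.

### 5.2 The fiber algorithm for polynomial distributions

On the grid $\{1,\dots,n\}^d$, the fiber algorithm of [6] keeps a direction $z_i$ for each coordinate. A transition chooses $i$ uniformly and updates $(z_i,x_i)$ by the directed walk for the conditional distribution of $x_i$. We take flip rate $1/n$. The following statement was conjectured in [6, Section 5.3, Example 2]. Its proof adapts the flip-counting argument of [6, Section 3.1].

**Proposition 2** *Fix $d$ and $k$. Let $\pi$ be proportional to a non-zero polynomial with non-negative coefficients and degree at most $k$ in each variable. For all $n\ge n_0(d,k)$, the fiber algorithm satisfies*

$$(n-1)/2\le t_{\rm mix}\le C(d,k)\,n,$$

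*uniformly in the coefficients.*

**Proof:** Before time $(n-1)/2$, the laws from opposite corners have disjoint supports. This gives the lower bound. In the rest of the proof, $c$ denotes positive constants depending only on $d$ and $k$.

An upward proposal within the grid is always accepted. A downward proposal from $x_i\ge n/4$ is accepted with probability at least $(1-4/n)^k$. Generate each update from a uniform acceptance variable and an independent flip coin. Call the update *good* if the acceptance variable is at most $(1-4/n)^k$.

Label $(z_i,x_i)$ by the odd integer $s=-z_i(2(n-x_i)+1)$. While $|s|\le3n/2$, a good update sends $s$ to $s+2$, or to $-(s+2)$ if there is a flip. This holds whatever the other coordinates are. For each odd $j\in[3,n]$, there is thus a *loop* of $j$ good updates from label 1 back to label 1, with a single flip at update $(j-1)/2$.

Let $s,s'$ be odd, with $|s|\le n$ and $1\le s'\le n$, and let $2n\le r\le4n$. Consider sequences of $r$ good updates from $s$ to $s'$ of the following form.

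1. Reach label 1, using no flip if $s\le1$, and otherwise one flip among the first $n/8$ updates. This takes at most $n$ updates.
2. Make eight or nine loops.
3. Go from 1 to $s'$ without a flip. This takes at most $n/2$ updates.

All labels have absolute value at most $3n/2$, and at most $n$ if $s=1$. The total length left for the loops lies in $[n/2,4n]$. Use eight loops if it is even and nine if it is odd. All lengths but the last may be any odd numbers within $n/200$ of the required average. The last is then odd and lies in $[3,n]$.

If $f\le10$ is the number of flips, this produces at least $cn^{f-1}$ flip patterns. Each occurs, with all updates good, with probability at least $n^{-f}(1-1/n)^{4n}(1-4/n)^{4kn}$. So these sequences form an event of probability at least $c/n$, determined by the random variables of that coordinate alone.

Now run two stages of $3nd$ steps each. In either stage, Chebyshev's inequality shows that with probability at least $1/2$ every coordinate receives between $2n$ and $4n$ updates.

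In the first stage, give each coordinate two independent streams of variables, one used until it first has label 1 and the other used afterwards. With probability at least $1/16$, the first stream has no flip in its first $2n$ entries. The coordinate then reaches label 1 within $2n$ updates, since once it turns upward it continues to $n$. Apply the preceding estimate to the second stream with $s=1$ and $r=4n$, and sum over $s'$. With probability at least $c$, this stream keeps the label in $[-n,n]$ for $4n$ updates. By independence of the streams and the coordinate choices, the first stage ends with all labels in $[-n,n]$ with probability at least $c$.

In the second stage, use fresh variables and apply the estimate to each coordinate. From every start, each state with all labels in $[1,n]$ then has probability at least $cn^{-d}$ at time $6nd$. There are at least $(n/2)^d$ such states, so the laws from any two starts are within $1-c$ in total variation. Submultiplicativity completes the proof. ◇

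### 5.3 Relationship to results for reversible chains

Taking $R=I$ and $\theta=1/2$ in (2.1) gives an arbitrary reversible chain. Proposition 1 then becomes a form of the theorem of Peres and Sousi [15] and Oliveira [14], which refines that of Aldous [1]. That theorem is false for general non-reversible chains: a lazy biased walk on an $n$-cycle hits large sets in order $n$ steps and mixes in order $n^2$ [15].

Basu, Hermon and Peres [3] used a maximal inequality related to (3.4) to characterize cutoff for reversible chains. Hermon [9] notes an extension to non-reversible chains with a logarithmic loss. For flip chains, Lemma 2 is what avoids such a loss.

Theorems 1 and 3 are counterparts of results for birth and death chains by Ding, Lubetzky and Peres [7] and by Chen and Saloff-Coste [5]. The use of passage times to quantiles, and the form $\sqrt{BH}$ of the window, follow [7].

## 6 Examples

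In this section $\asymp$ means equality up to constant factors.

### 6.1 The choice of flip rate

Let $H_0$ be $n$ plus the sum $\sum_{x<m}F(x)\Delta(x)^+$ plus the corresponding sum for the reflected path. It depends only on $\pi$ and the chosen median.

**Proposition 3** *For every $\pi$, the directed walk with $\theta=1/n$ has $t_{\rm mix}\asymp H_0$, with universal constants. No flip rate in $(0,1/2]$ gives $t_{\rm mix}<H_0/32$.*

**Proof:** For every $\theta$, we have $H\ge(H_-+H_+)/2\ge H_0/4$. For $x\le m$,

$$\frac{F(x)}{\pi(x)}=x+\sum_{y<x}F(y)\Delta(y)\le H_0.$$

By (3.1), it follows that $H\le(2+4\theta n)H_0$. Now apply Theorem 1. ◇

### 6.2 Distributions with few modes

Let $\Lambda=\max_{x<n}\min\{F(x),1-F(x)\}/c_x$. Suppose that the path is made of $k$ intervals, joined at their endpoints, on each of which $\pi$ is monotone. By telescoping, each interval contributes at most $\Lambda$ to each of the two sums in $H_0$. So with $\theta=1/n$,

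$$t_{\rm mix}\le C(n+k\Lambda).$$

A unimodal distribution has $k\le2$ and $\Lambda\le n$. This gives order $n$ with one constant for all unimodal distributions, strengthening [10, 12].

For bounded $k$, no local sampler does essentially better. Consider any chain on an enlarged state space whose site moves by at most one per step and has stationary law $\pi$. It needs at least $(n-1)/2$ steps. Its stationary flow from $x$ to $x+1$, or back, is at most $c_x$, so the bottleneck bound [13, Chapter 7] shows that it also needs at least $\Lambda/4$ steps.

### 6.3 Four particular distributions

The following statements come from substituting into (3.1) and applying Theorems 1 and 3.

*Uniform.* Here $H\asymp B\asymp n+\theta n^2$. Thus $t_{\rm mix}\asymp1/\theta+\theta n^2$, and there is never a cutoff. This contains Theorem 1 of [6], up to constants, and agrees with the results of Hildebrand announced there.

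*V-shaped.* For $\pi(x)\propto2|x-n/2|+1$, we get $t_{\rm mix}\asymp n^2(1+\theta\log n)+1/\theta$. The best order, $n^2$, is attained throughout the range $n^{-2}\le\theta\le1/\log n$.

*Exponential.* For $\pi(x)\propto e^x$, we have $H\asymp n$ and $B\asymp1$. There is a cutoff exactly when $\theta n\to\infty$.

*Many modes.* Give weight $2^x$ to even sites and $2^x/n$ to odd sites, and take $\theta=1/n$. Then $H\asymp n^2$ and $B\asymp n$. The walk has a cutoff at $H$, with window $O(n^{3/2})$.

## 7 Scope and limitations

Our distances are measured on the extended state space, as in [6]. The upper bounds also hold for the site alone. The lower bound (3.2) uses the direction, and the site alone may converge sooner when $\theta$ is very small. We have not treated $\theta>1/2$ or $\chi^2$ distance, and the factor $\varepsilon^{-4}$ in Theorem 3 has not been optimized.

Lemma 2 requires a single flip to reverse the whole motion. The fiber algorithm reverses one coordinate at a time, which is why Proposition 2 needs its own proof. That proof gives a constant exponential in $d$. It would be useful to know whether Theorem 2 extends to such partial flips, since this would reduce the analysis of the directed samplers for contingency tables in [6] to estimates of hitting times.
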